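\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{nota}[thm]{Notation}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\title{Intersection defect and approximate interaction decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An increasing collection of vector subspaces over a well-founded poset has an interaction decomposition exactly when it satisfies the intersection property. We ask how many dimensions separate a collection that violates this property from one that is decomposable. For finite-dimensional subspaces over a finite poset, we show that this distance is equal, up to an absolute constant factor, to an averaged defect of the intersection property. The constant depends neither on the poset, nor on the dimension, nor on the field. The main step is an integrality theorem for submodular functions, which we derive from the solution of the Kadison--Singer problem. If the defect is only tested on pairs of lower sets, the worst loss over posets of height at most $h$ with at most $N\geq\max(2h,4)$ elements is a factor of order $\min\{h,\log h+\log\log N\}$. For the factor spaces of $n$ random variables with structural zeros it is of order $\log n$.

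\smallskip
\noindent\textbf{MSC2020 subject classifications:} Primary 06A07; secondary 15A03, 39B82, 62H22\\
\noindent\textbf{Keywords.} Interaction subspaces, Stability, Submodular functions
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Motivation}

Let $I$ be a finite set and $E=\prod_{i\in I}E_i$. For $a\subseteq I$, the factor space $U(a)$ consists of the real functions on $E$ that depend only on the coordinates in $a$. The theory of graphical models relies on the splitting $U(a)=\bigoplus_{b\subseteq a}S_b$ into interaction subspaces \cite{Lau}.

Sergeant-Perthuis \cite{SP} found the general condition behind this splitting. Let $\A$ be a poset and $V$ a vector space over any field. A \emph{collection} is an increasing map $U$ from $\A$ to the subspaces of $V$; we put $U(B)=\sum_{a\in B}U(a)$ for $B\subseteq\A$. It is \emph{decomposable} if there are subspaces $(S_a,a\in\A)$, in direct sum, with $U(a)=\bigoplus_{b\leq a}S_b$ for all $a$. By the equivalence theorem of \cite{SP}, a collection over a well-founded poset is decomposable if and only if
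\begin{equation}\tag{I}
U(B)\cap U(C)=U(B\cap C)\quad\text{for all lower sets }B,C .
\end{equation}

There are now versions of this theorem for presheaves and for Hilbert spaces \cite{BPSV,SP2,SP3}, which also concern exact decompositions. Property (I) is fragile, however: it can be lost by forbidding some configurations of $E$. We study a question that does not seem to have been raised. \emph{If a collection violates the intersection property by only a few dimensions, is it within a few dimensions of a decomposable one, however large $\A$ and $V$ are?}

The closest results that we know of concern real set functions. Kalton and Roberts \cite{KR} proved that a nearly additive function on a Boolean algebra is close to an additive one; see also \cite{CDDK}. Feige, Feldman and Talgam-Cohen found the best constant for submodular functions \cite[Proposition 2.12]{FFT}, and their argument answers our question when $\A$ is an antichain. Stability up to a bounded number of dimensions has also been studied for subspaces that are almost invariant under a group \cite{KP,PR}. Our problem has two further difficulties. Lower sets have no complements, and the dimensions of the $S_a$ have to be integers. Most of this document deals with the second.

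\begin{nota}
$\Lo(\A)$ is the set of lower sets of $\A$, and $\hat Z$ is the lower set generated by $Z\subseteq\A$. The height of $\A$ is the largest number of elements in a chain. For $x\in\R^{\A}$ we write $x(Z)=\sum_{a\in Z}x_a$. The logarithm $\log$ is in base $2$.
\end{nota}

\subsection{Main results of this document}

\subsubsection{Distance and defects}

\begin{defn}
The \emph{distance to decomposability} and the \emph{defect} of a collection $U$ are
\[
d(U)=\inf_{W}\ \sup_{B\in\Lo(\A)}\dim\frac{U(B)+W(B)}{U(B)\cap W(B)},
\qquad
\delta(U)=\sup_{B,C\in\Lo(\A)}\dim\frac{U(B)\cap U(C)}{U(B\cap C)},
\]
where $W$ runs over the decomposable collections of subspaces of $V$ indexed by $\A$.
\end{defn}

In finite dimension, the quotient that defines $\delta(U)$ has dimension
\[
\dim U(B)+\dim U(C)-\dim U(B\cup C)-\dim U(B\cap C).
\]
This expression extends to any number of lower sets.

\begin{defn}
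Given lower sets $B_1,\dots,B_s$, let $B_{(j)}$ be the set of elements that belong to at least $j$ of them. If every $U(a)$ is finite-dimensional, the \emph{averaged defect} of $U$ is
\[
\gamma(U)=\sup\ \frac1s\sum_{j=1}^s\big(\dim U(B_j)-\dim U(B_{(j)})\big),
\]
the supremum being over all $s\geq1$ and all finite lower sets $B_1,\dots,B_s$.
\end{defn}

\subsubsection{Quantitative equivalence theorem}

\begin{thm}\label{main}
Let $\A$ be a poset in which every element has finitely many predecessors, and let $U$ be a collection of finite-dimensional subspaces over $\A$. Then
\[
\tfrac12\,\gamma(U)\leq d(U)\leq c_0\,\gamma(U),
\]
where $c_0$ is an absolute constant. The upper bound is achieved by a decomposable collection $W$ with $W(a)\subseteq U(a)$ for all $a$.
\end{thm}

The proof gives $c_0=10^{12}$, and we have not tried to lower this value.

\subsubsection{Testing two lower sets at a time}

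With $\delta$ in place of $\gamma$ there is a loss, whose order we determine. Let $K(h,N)$ be the least constant such that $d(U)\leq K(h,N)\,\delta(U)$ for all collections, of any dimension, over posets of height at most $h$ with at most $N$ elements.

\begin{thm}\label{pairs}
(a) Every collection over a poset of finite height $h$ satisfies $d(U)\leq h\,\delta(U)$. For every $h\geq 1$, equality holds for some collection with $\delta(U)=1$.

(b) For $h\geq1$ and $N\geq\max(2h,4)$, the ratio of $K(h,N)$ to $\min\{h,\ \log h+\log\log N\}$ lies between two positive absolute constants.
\end{thm}

\subsection{Structure of this document}

We begin with the elementary Theorem \ref{pairs}(a) in Section \ref{s-height}. Theorem \ref{main} takes three steps. Section \ref{s-real} finds real numbers that play the role of the dimensions of the $S_a$ and describes their fractional parts. Section \ref{s-net} builds a small number of chains onto which these fractional parts can be moved. Section \ref{s-main} rounds along those chains. We compare the two defects in Section \ref{s-compare} and return to factor spaces in Section \ref{s-factor}.

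\section{Defect and decomposability over posets of finite height}\label{s-height}

Let $L_j$ be the lower set of those $a\in\A$ such that every chain with top element $a$ has at most $j$ elements. Thus $L_0=\emptyset$, and $L_h=\A$ if $\A$ has height $h$.

\begin{prop}\label{height}
If $\A$ has finite height $h$, then $d(U)\leq h\,\delta(U)$.
\end{prop}

\begin{proof}
For $j=1,\dots,h$, extend the basis already chosen for $U(L_{j-1})$ to a basis of $U(L_j)$, taking each new vector from some $U(a)$ with $a\in L_j\setminus L_{j-1}$ and labelling it by that $a$. Let $S_a$ be spanned by the vectors labelled $a$, and let $W(a)=\bigoplus_{b\leq a}S_b\subseteq U(a)$.

Fix a lower set $B$ and $j\geq1$. Put $B_j=B\cap L_j$, $Y=B_j\setminus B_{j-1}$ and $S=\bigoplus_{a\in Y}S_a$. The set $C=L_j\setminus Y$ is a lower set, and $U(L_j)=S\oplus W(C)$. Since $S\subseteq U(B_j)$, we get
\[
U(B_j)=S+\big(U(B_j)\cap U(C)\big).
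\]
As $B_j\cap C=B_{j-1}$, the subspace $S+U(B_{j-1})$ has codimension at most $\delta(U)$ in $U(B_j)$. By induction $W(B_j)$ has codimension at most $j\,\delta(U)$ in $U(B_j)$.
\end{proof}

The next example completes the proof of Theorem \ref{pairs}(a).

\begin{ex}\label{tower}
Let $A_h$ have $h2^h$ elements and let $A_{j-1}=A_j\times A_j$ for $2\leq j\leq h$. On the disjoint union $\A$ of the $A_j$, take the order generated by $(a,b)<a$ and $(a,b)<b$. It has height $h$ and at most $2^{4^h}$ elements. Fix a flag $0=V_0\subset\dots\subset V_h$ with $\dim V_j=j$, and put $U(a)=V_j$ for $a\in A_j$.

A lower set that meets $A_j$ meets all $A_i$ with $i\le j$. If two lower sets meet $A_j$, $j\geq2$, in $a$ and $b$, they both contain $(a,b)\in A_{j-1}$. Hence $\delta(U)\leq1$.

Suppose that a decomposable $W$ is at distance less than $h$ from $U$. Then $\dim W(\A)<2h$, so fewer than $2h$ of its summands $S_a$ are nonzero. Each element of $\A$ is below at most $2^{h-1}$ elements of $A_h$. Some $t\in A_h$ therefore has $W(t)=0$, whereas $\dim U(t)=h$, a contradiction. With Proposition \ref{height} this gives $d(U)=h$ and $\delta(U)=1$.
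\end{ex}

\section{Real multiplicities and their fractional parts}\label{s-real}

In this section $\A$ is a nonempty finite poset of height $h$. We fix $f:\Lo(\A)\to\Z$ with $f(\emptyset)=0$ that is \emph{submodular}, meaning $f(B)+f(C)\geq f(B\cup C)+f(B\cap C)$. The main example is $f(B)=\dim U(B)$. We define $\gamma(f)$ as we defined $\gamma(U)$, with $f$ in place of $\dim U$.

The first lemma combines the minimax theorem with the classical greedy description of the Lov\'asz extension (see \cite{Fuj}). A similar duality is used for Boolean algebras in \cite{CDDK}.

\begin{lem}\label{saddle}
There are $x\in\R^\A$ and a probability measure $\mu$ on $\Lo(\A)$ such that, with
\[
g(B)=f(B)-x(B),\qquad v=\E_\mu\, g,\qquad p(a)=\mu\{B: a\in B\},
\]
the following hold.
\begin{enumerate}
\item $0\leq g\leq 2v$ on $\Lo(\A)$, and $v\leq\gamma(f)\leq2v$.
\item $p(a)-p(b)\geq 1/(2h)$ whenever $a<b$.
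\item $g$ vanishes on the lower sets $\{p>t\}$ and $\{p\geq t\}$, for all $t\in\R$.
\end{enumerate}
\end{lem}

\begin{proof}
A linear extension $a_1,\dots,a_N$ of $\A$ defines a vector with coordinates $f(\{a_1,\dots,a_i\})-f(\{a_1,\dots,a_{i-1}\})$. Let $\Pi$ be the convex hull of these vectors. By submodularity, every $x\in\Pi$ satisfies $x(B)\leq f(B)$ on lower sets, with equality for $B=\A$.

Let $\nu$ be a probability measure on $\Lo(\A)$ and $q(a)=\nu\{B:a\in B\}$. For $x\in\Pi$,
\begin{equation}\label{lovasz}
\E_\nu\, x(B)=\int_0^1x(\{q>t\})\,dt\leq\int_0^1f(\{q>t\})\,dt .
\end{equation}
Equality holds for the vector of a linear extension along which $q$ decreases. When $\nu$ is the uniform measure on a list $B_1,\dots,B_s$, the right side is $\frac1s\sum_jf(B_{(j)})$. Such measures are dense, so
\begin{equation}\label{gammamax}
\gamma(f)=\max_\nu\ \min_{x\in\Pi}\ \E_\nu\,[f(B)-x(B)].
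\end{equation}

Let $\lambda$ be the uniform measure on $L_1,\dots,L_h$. Restrict the payoff in \eqref{gammamax} to measures of the form $(\nu+\lambda)/2$, and let $(\mu,x)$ be a saddle point of this restricted game. The term $\lambda/2$ gives (2). Since $x$ is a best reply to $\mu$, equality holds in \eqref{lovasz} for $\mu$, which gives (3); also $v\leq\gamma(f)$ by \eqref{gammamax}. Taking for $\nu$ the point mass at $B$ gives $g(B)\leq 2v$. Then $\gamma(f)\leq2v$ by \eqref{gammamax}.
\end{proof}

\begin{defn}
Let $P$ be a finite poset, $\omega:P\to(0,\infty)$ and $R>0$. We say that $(P,\omega)$ is \emph{$R$-narrow} if every $Y\subseteq P$ with $\omega(Y)\geq R$ contains an element $b$ such that $\omega(\{a\in Y:a<b\})\geq1$.
\end{defn}

Take $x$ and $v$ from Lemma \ref{saddle}. Let $n_a$ be an integer nearest to $x_a$, and put
\[
\omega_a=|x_a-n_a|\leq\tfrac12,\qquad P=\{a:x_a>n_a\},\qquad Q=\{a:x_a<n_a\}.
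\]
The next lemma is where the integrality of $f$ enters.

\begin{lem}\label{narrow}
If $v>0$, then $(P,\omega)$ is $8v$-narrow, and so is $(Q,\omega)$ for the reversed order.
\end{lem}

\begin{proof}
Let $Y_1,Y_2,\dots$ be the nonempty fibres of $p$, listed by decreasing value; we call them layers. If $a<b$, the layer of $a$ has smaller index than the layer of $b$. Put $D_j=Y_1\cup\dots\cup Y_j$, so that $g(D_j)=0$. For an arbitrary subset $Z\subseteq\A$ define
\[
g_0(Z)=\sum_jg\big(D_{j-1}\cup(Z\cap Y_j)\big).
\]
The function $g_0$ is nonnegative and submodular on all subsets of $\A$. For a lower set $B$, the $j$th term is at most $g(B\cap D_j)-g(B\cap D_{j-1})$, so $g_0(B)\leq g(B)\leq2v$.

For $a\notin Z$ let $\partial_a(Z)=g_0(Z\cup\{a\})-g_0(Z)$. This number is nonincreasing in $Z$, depends only on the intersection of $Z$ with the layer of $a$, and belongs to $\Z-x_a$. For $a\in P$ we therefore have
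\begin{equation}\label{dichotomy}
\partial_a(Z)\geq\tfrac12\quad\text{or}\quad\partial_a(Z)\leq-\omega_a .
\end{equation}

Let $Y\subseteq P$. Go through $Y$ in order of nonincreasing layer index. Keep an element $a$ if $a\notin\hat C$ and $\partial_a(\hat C)\geq\frac12$, where $C$ is the set of elements kept before it. The kept elements $a_1,\dots,a_r$ form an antichain. Let $B$ be the lower set that they generate and $B_0=B\setminus\{a_1,\dots,a_r\}$.

For $j\geq i$, the strict predecessors of $a_j$ lie in layers of smaller index than that of $a_i$. Hence $B_0\cup\{a_1,\dots,a_{i-1}\}$ and the lower set generated by $a_1,\dots,a_{i-1}$ have the same intersection with the layer of $a_i$. Adding the $a_i$ to $B_0$ one at a time gives
\[
r/2\leq g_0(B)-g_0(B_0)\leq 2v .
\]
Every $a\in Y\setminus B$ has $\partial_a(B)\leq-\omega_a$, by \eqref{dichotomy} and monotonicity. By submodularity,
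\[
0\leq g_0(B\cup Y)\leq 2v-\omega(Y\setminus B).
\]
The elements of $Y$ that are strictly below some $a_i$ thus have total weight at least $\omega(Y)-2v-r/2\geq\omega(Y)-4v$. If $\omega(Y)\geq8v$, this weight is positive and at least $r$, so one of the $a_i$ has weight at least $1$ below it in $Y$.

For $Q$, reverse the order of $\A$ and of the layers, and use $Z\mapsto g_0(\A\setminus Z)$. This function is nonnegative, submodular and at most $2v$ on the new lower sets. Its increments at $a\in Q$ belong to $\Z+x_a=\Z-\omega_a$, so the same proof applies.
\end{proof}

\section{Narrow weights have nets of small width}\label{s-net}

A subset $G$ of a poset is \emph{convex} if $a<c<b$ and $a,b\in G$ imply $c\in G$. A narrow weighted poset can have arbitrarily large antichains. We show that it still contains a subset, with only small antichains, that meets all the heavy convex sets.

\begin{prop}\label{net}
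Let $(P,\omega)$ be $R$-narrow and $c_1=17\cdot10^9$. There is $X\subseteq P$ such that every antichain of $X$ has at most $c_1R$ elements, and every convex $G\subseteq P$ disjoint from $X$ has $\omega(G)\leq60R$.
\end{prop}

We first build a flow, as in Fulkerson's proof of Dilworth's theorem \cite{Ful}. We then select points by means of effective resistances and the solution of the Kadison--Singer problem \cite{MSS}. This way of using resistances comes from work on spectral sparsifiers and thin trees \cite{SS,HO}.

\subsection{A flow}

\begin{lem}\label{flow}
There are numbers $0\leq F(a,b)\leq\omega_a\omega_b$, zero unless $a<b$, with $\sum_bF(c,b)\leq\omega_c$ and $\sum_aF(a,c)\leq\omega_c$ for all $c$, such that every convex set $G$ satisfies
\[
e(G):=\sum_{a,b\in G}F(a,b)\geq\omega(G)-R .
\]
In particular the flow entering $G$ and the flow leaving $G$ are each at most $R$.
\end{lem}

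\begin{proof}
For every $Y\subseteq P$ we have $\sum_{a,b\in Y,\,a<b}\omega_a\omega_b\geq\omega(Y)-R$. To see this, remove the elements $b$ provided by narrowness, one at a time, until the remaining weight is less than $R$.

Consider a network with two copies of $P$. It has arcs of capacity $\omega_a$ from the source to the first copy of $a$ and from the second copy of $a$ to the sink. For $a<b$ it has an arc of capacity $\omega_a\omega_b$ from the first copy of $a$ to the second copy of $b$. Given a cut, let $Y$ be the set of elements whose source arc and sink arc are both uncut. The cut has capacity at least $\omega(P\setminus Y)+\omega(Y)-R$. A maximum flow $F$ therefore has value at least $\omega(P)-R$. In other words, the numbers $\eta_b=\omega_b-\sum_aF(a,b)\geq0$ satisfy $\eta(P)\leq R$.

If $G$ is convex, $B=\hat G\setminus G$ is a lower set. No flow enters $B$, so at most $\eta(B)$ leaves it. All the flow entering $G$ comes from $B$. Hence $e(G)\geq\omega(G)-\eta(G)-\eta(B)\geq\omega(G)-R$.
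\end{proof}

For $\varphi\in\R^P$ put $\En(\varphi)=\sum_{a,b}F(a,b)(\varphi(a)-\varphi(b))^2$. Then $\En(1_G)\leq2R$ for every convex $G$.

\subsection{Good points}

\begin{defn}
An \emph{admissible pair} at $c\in P$ consists of two probability measures $\alpha_c,\beta_c$ on $P$ such that
\[
\omega_c\,\alpha_c(a)\leq2F(a,c),\qquad\omega_c\,\beta_c(b)\leq2F(c,b)\qquad\text{for all }a,b .
\]
We view measures as linear forms on $\R^P$ and put $\ell_c=\alpha_c-\beta_c$. The point $c$ is \emph{good} if it has an admissible pair with $\ell_c(\varphi)^2\leq544\,\En(\varphi)$ for all $\varphi$.
\end{defn}

The measure $\alpha_c$ lives strictly below $c$, the measure $\beta_c$ strictly above $c$, and both are at most $2\omega$ pointwise. By Jensen's inequality, $\ell_c(\varphi)^2\leq2(\alpha_c+\beta_c)\big((\varphi-\varphi(c))^2\big)$. For admissible pairs at any set of points it follows that
\begin{equation}\label{jensen}
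\sum_c\omega_c\,\ell_c(\varphi)^2\leq8\,\En(\varphi).
\end{equation}

\begin{lem}\label{good}
The good points of a convex set $G$ have total weight at least $\omega(G)/2-8R$.
\end{lem}

\begin{proof}
For $a\in H\subseteq G$, let $d_a=\sum_{b\in H}(F(a,b)+F(b,a))$ be the degree of $a$ in $H$. Start from $H=G$ and delete, as long as possible, an element with $d_a<\omega_a/2$. Each deletion increases $e(H)-\omega(H)/2$. Since $e(H)\leq\omega(H)$, the final set $H$ satisfies
\[
e(H)/2\geq e(H)-\omega(H)/2\geq\omega(G)/2-R .
\]
Thus $\omega(G)-e(H)\leq2R$. Let $H'$ be the set of $c\in H$ that receive at least $\omega_c/2$ from $H$ and send at least $\omega_c/2$ to $H$. The points of $G$ that are outside $H$ or fail the first condition have weight at most $4R$, and likewise for the second condition. So $\omega(G\setminus H')\leq8R$. We may assume $H\neq\emptyset$, as the claim is trivial otherwise.

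For $c\in H'$, normalize the restrictions of $F(\cdot,c)$ and $F(c,\cdot)$ to $H$. This gives an admissible pair supported in $H$. For these pairs \eqref{jensen} holds with $\En$ replaced by $\En_H$, the part of the sum defining $\En$ in which $a,b\in H$.

Let $(\varphi_j)$ be an orthonormal basis of $\R^H$ for the norm $\big(\sum_ad_a\varphi(a)^2\big)^{1/2}$ that diagonalizes $\En_H$, with eigenvalues $\lambda_j\geq0$. The numbers $1-\lambda_j$ are the eigenvalues of the symmetric matrix with entries $(F(a,b)+F(b,a))/\sqrt{d_ad_b}$. As $F(a,b)\leq\omega_a\omega_b\leq4d_ad_b$,
\[
\sum_j(1-\lambda_j)^2=2\sum_{a,b\in H}\frac{F(a,b)^2}{d_ad_b}\leq8\,e(H)\leq8\,\omega(G).
\]
Hence at most $32\,\omega(G)$ indices have $\lambda_j<\frac12$. Moreover $|\ell_c(a)|\leq 2\omega_a\leq4d_a$, so Parseval's identity gives
\begin{equation}\label{parseval}
\sum_j\ell_c(\varphi_j)^2=\sum_{a\in H}\frac{\ell_c(a)^2}{d_a}\leq8 .
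\end{equation}

If $\lambda_j=0$, then $\ell_c(\varphi_j)=0$ by \eqref{jensen} for $\En_H$. Put $r_c=\sum_{\lambda_j>0}\ell_c(\varphi_j)^2/\lambda_j$. By the Cauchy--Schwarz inequality, $\ell_c(\varphi)^2\leq r_c\,\En_H(\varphi)\leq r_c\,\En(\varphi)$ for all $\varphi$. We use \eqref{jensen} for each index with $0<\lambda_j<\frac12$, and \eqref{parseval} for those with $\lambda_j\geq\frac12$, to obtain
\[
\sum_{c\in H'}\omega_c\,r_c\leq8\cdot32\,\omega(G)+2\cdot8\,\omega(G)=272\,\omega(G).
\]
The points of $H'$ with $r_c>544$ have weight at most $\omega(G)/2$, and the other points of $H'$ are good.
\end{proof}

\subsection{Selecting the net}

We use the following strengthening of \cite{MSS}.

\begin{thm}[Kyng, Luh and Song \cite{KLS}]\label{kls}
Let $u_1,\dots,u_k$ be vectors of a finite-dimensional Hilbert space, and let $\xi_1,\dots,\xi_k$ be independent real random variables with finite supports. Put $\sigma^2=\|\sum_i\operatorname{Var}(\xi_i)(u_iu_i^*)^2\|$, in operator norm. There are values $m_i$ in the supports of the $\xi_i$ such that $\|\sum_i(m_i-\E\,\xi_i)u_iu_i^*\|\leq4\sigma$.
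\end{thm}

\begin{proof}[Proof of Proposition \ref{net}]
For each good point $c$, fix an admissible pair that shows it is good. All sums over $c$ below are over good points. Let $\mathcal H$ be the quotient of $\R^P\times\R^P$ by the kernel of the seminorm
\[
\|(\varphi,\psi)\|^2=\En(\varphi)+\sum_a\omega_a\psi(a)^2,
\]
and let $u_c(\varphi,\psi)=\ell_c(\varphi)+\alpha_c(\psi)$. By Jensen's inequality and admissibility, both $\alpha_c(\psi)^2$ and $\sum_c\omega_c\alpha_c(\psi)^2$ are at most $2\sum_a\omega_a\psi(a)^2$. Together with goodness and \eqref{jensen}, this shows that $u_c$ defines a vector of $\mathcal H$ and that
\[
\|u_c\|^2\leq546,\qquad\Big\|\sum_c\omega_c\,u_cu_c^*\Big\|\leq10 .
\]

Let $s=10^9$. Let $\xi_c$ have mean $s\omega_c$ and take its values in $\{\lfloor s\omega_c\rfloor,\lceil s\omega_c\rceil\}$. Its variance is at most $s\omega_c$, so $4\sigma\leq4\sqrt{5460\,s}\leq s/100$. Theorem \ref{kls} gives integers $m_c\geq0$ with
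\begin{equation}\label{selection}
\Big|\sum_c(m_c-s\omega_c)\,u_c(z)^2\Big|\leq\frac{s}{100}\|z\|^2\qquad\text{for all }z\in\mathcal H .
\end{equation}
Let $X=\{c:m_c\geq1\}$. For convex $G$, \eqref{selection} with $z=(1_G,0)$ and \eqref{jensen} give
\begin{equation}\label{thin}
\sum_cm_c\,\ell_c(1_G)^2\leq17\,sR .
\end{equation}

If $Y\subseteq X$ is an antichain, then $\alpha_c(\hat Y)=1$ and $\beta_c(\hat Y)=0$ for every $c\in Y$. Taking $G=\hat Y$ in \eqref{thin} gives $|Y|\leq17sR=c_1R$.

Now let $G$ be convex and disjoint from $X$. For $c\in X$, one of $\alpha_c(G)$ and $\beta_c(G)$ is zero, since otherwise $c\in G$. Hence $\alpha_c(G)^2\leq\ell_c(1_G)^2$. By \eqref{thin} and by \eqref{selection} with $z=(0,1_G)$,
\[
17R\geq\sum_c\omega_c\,\alpha_c(G)^2-\frac{\omega(G)}{100}.
\]
The flow entering $G$ is at most $R$, so $\sum_{c\in G}\omega_c\,\alpha_c(P\setminus G)\leq2R$. Since $\alpha_c(G)^2\geq1-2\alpha_c(P\setminus G)$, Lemma \ref{good} gives $\sum_c\omega_c\,\alpha_c(G)^2\geq\omega(G)/2-12R$. Therefore $0.49\,\omega(G)\leq29R$, and $\omega(G)\leq60R$.
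\end{proof}

\section{Small averaged defect implies approximate decomposability}\label{s-main}

We need three classical results.
\begin{itemize}
\item \emph{Dilworth's theorem} (see \cite{Ful}). A finite poset whose antichains have at most $w$ elements can be partitioned into at most $w$ chains.
\item \emph{Rado's theorem} \cite{Rado}. One can choose linearly independent vectors, one from each member of a finite family of finite sets of vectors, if any $k$ members together span a space of dimension at least $k$.
\item \emph{Frank's separation theorem} (\cite{Frank}, \cite[Theorem 4.12]{Fuj}). Let $\mathcal D_1,\mathcal D_2$ be families of subsets of a finite set $T$, each closed under union and intersection and containing $\emptyset$ and $T$. Let $f_1$ be submodular on $\mathcal D_1$ and $f_2$ supermodular on $\mathcal D_2$, with $f_1(\emptyset)=f_2(\emptyset)=0$ and $f_2\leq f_1$ on $\mathcal D_1\cap\mathcal D_2$. Then some $y\in\R^T$ satisfies $y\leq f_1$ on $\mathcal D_1$ and $y\geq f_2$ on $\mathcal D_2$. If $f_1$ and $f_2$ are integer-valued, $y$ can be taken in $\Z^T$.
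\end{itemize}
In the last statement it is enough that $f_2(\emptyset)\leq0$, because raising the value at $\emptyset$ preserves supermodularity.

\begin{lem}\label{round}
Suppose that $(P,\omega)$ is $R$-narrow for its order or for the reversed order. There is $z\in\Z^P$ with $|\omega(B)-z(B)|\leq(60+c_1)R$ for all $B\in\Lo(P)$.
\end{lem}

\begin{proof}
The conclusion of Proposition \ref{net} is unchanged by reversing the order, so in both cases we have a set $X$ as described there. For $T\in\Lo(X)$, let $T^-=\hat T$, and let $T^+$ be the complement in $P$ of the upper set generated by $X\setminus T$. These are the smallest and the largest lower sets of $P$ whose intersection with $X$ is $T$.

The function $T\mapsto\omega(T^-)$ is submodular and $T\mapsto\omega(T^+)$ is supermodular. The set $T^+\setminus T^-$ is convex and disjoint from $X$, so it has weight at most $60R$. Frank's theorem gives $y\in\R^X$ with
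\[
\omega(T^+)-60R\leq y(T)\leq\omega(T^-).
\]
Consequently $|\omega(B)-y(B\cap X)|\leq60R$ for all $B\in\Lo(P)$.

Partition $X$ into at most $c_1R$ chains. Let $z$ vanish outside $X$, and define it on each chain by rounding down the partial sums of $y$. A lower set meets each chain in an initial segment, so this adds an error of at most $c_1R$.
\end{proof}

\begin{thm}[Integrality]\label{integrality}
Let $\A$ be a finite poset and $f:\Lo(\A)\to\Z$ a submodular function with $f(\emptyset)=0$. There is $z\in\Z^\A$ such that $|f(B)-z(B)|\leq3\cdot10^{11}\,\gamma(f)$ for every lower set $B$.
\end{thm}

\begin{proof}
We may assume $\A\neq\emptyset$, and we use the notation of Section \ref{s-real}. If $v=0$, then $x=f$ on lower sets, so $x$ is integral and we take $z=x$. Otherwise write $x=n+\omega1_P-\omega1_Q$. Lemmas \ref{narrow} and \ref{round}, with $R=8v$, give integer vectors $z_P$ on $P$ and $z_Q$ on $Q$. Then $z=n+z_P-z_Q$ satisfies
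\[
|f(B)-z(B)|\leq2v+16(60+c_1)v\leq3\cdot10^{11}\,\gamma(f).\qedhere
\]
\end{proof}

\begin{rem}
If $|f(B)-x(B)|\leq\Delta$ on lower sets for some real vector $x$, then $\gamma(f)\leq2\Delta$. So Theorem \ref{integrality} turns any real approximation of $f$ into an integral one, at the cost of a constant factor. Submodularity is needed: on an antichain of $N$ elements, $\lfloor|B|/2\rfloor$ is within $\frac12$ of $|B|/2$, but at distance at least $N/4-1$ from every integral additive function.
\end{rem}

\begin{proof}[Proof of Theorem \ref{main}]
Let $W$ be decomposable and at finite distance $r$ from $U$. For finite lower sets we have $|\dim U(B)-\dim W(B)|\leq r$ and $\dim W(B)=\sum_{a\in B}\dim S_a$. Each element of $\A$ belongs to as many of the $B_j$ as of the $B_{(j)}$, so $\sum_j\dim W(B_j)=\sum_j\dim W(B_{(j)})$. Hence $\gamma(U)\leq2r$.

For the upper bound, assume $\gamma(U)<\infty$ and fix a basis of each $U(a)$. Suppose first that $\A$ is finite. Apply Theorem \ref{integrality} to $f(B)=\dim U(B)$, and let $r=\max_B|f(B)-z(B)|$. Apply Frank's theorem to $f_1(Z)=\dim U(Z)$ on all subsets and to $f_2=z-r$ on lower sets. We get $y\in\Z^\A$ with
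\[
y(Z)\leq\dim U(Z)\quad(Z\subseteq\A),\qquad y(B)\geq\dim U(B)-2r\quad(B\in\Lo(\A)).
\]
Since $f_1$ is increasing, both inequalities remain true when the negative coordinates of $y$ are replaced by $0$. By Rado's theorem we can pick $y_a$ vectors from the basis of each $U(a)$, all of them together linearly independent. Let $S_a$ be the span of those picked at $a$, and $W(a)=\bigoplus_{b\leq a}S_b$. Then $W(B)\subseteq U(B)$ has codimension at most $2r\leq c_0\gamma(U)$.

If $\A$ is infinite, it is the directed union of its finite lower sets, and restricting $U$ to one of them does not increase $\gamma$. There are finitely many choices for each $S_a$, as it is spanned by part of a fixed finite basis. By compactness, one choice of $(S_a,a\in\A)$ gives a direct sum and the codimension bound on every finite lower set. Both properties pass to directed unions.
\end{proof}

\section{Comparing the two defects}\label{s-compare}

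\subsection{Polarization}

To bound $\gamma$ by $\delta$, we repeatedly replace two random lower sets by their union and their intersection. The probability that a given element belongs to the set then follows Ar{\i}kan's polarization process for the erasure channel \cite{Ari}. As in \cite{HAU}, we study this process through its inverse maps.

\begin{prop}\label{polar}
Let $\A$ have $N\geq 1$ elements and height $h$, and put $\Lambda=\log\big(8h\ln(8N)\big)$. Every collection of finite-dimensional subspaces over $\A$ satisfies $\gamma(U)\leq12\,\Lambda\,\delta(U)$.
\end{prop}

\begin{proof}
Write $\delta=\delta(U)$ and take $g,\mu,p,v$ from Lemma \ref{saddle} for $f=\dim U$. Let $\mu^\cap$ and $\mu^\cup$ be the laws of the intersection and of the union of two independent samples of $\mu$. They contain $a$ with probabilities $p(a)^2$ and $1-(1-p(a))^2$, and
\[
\E_\mu\,g\leq\tfrac12\big(\E_{\mu^\cap}\,g+\E_{\mu^\cup}\,g\big)+\tfrac\delta2 .
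\]
Iterate $k=\lceil5\Lambda\rceil$ times. Each word $w\in\{\cap,\cup\}^k$ gives a law $\mu^w$ that contains $a$ with probability $\phi_w(p(a))$, where $\phi_w$ is an increasing bijection of $[0,1]$. For a uniformly random $w$,
\begin{equation}\label{iterate}
v\leq k\delta/2+\E_w\,\E_{\mu^w}\,g .
\end{equation}

Let $\varepsilon=1/(8N)$ and $J_w=\phi_w^{-1}([\varepsilon,1-\varepsilon])$. This interval is obtained from $[\varepsilon,1-\varepsilon]$ by applying $k$ maps chosen independently between $t\mapsto\sqrt t$ and $t\mapsto1-\sqrt{1-t}$. For the measure $m(dt)=dt/(t(1-t))$, these maps have Jacobians $(1+\sqrt t)/2$ and $(1+\sqrt{1-t})/2$. The mean of the two is at most $\rho=(2+\sqrt2)/4$, so $\E_w\,m(J_w)\leq2\rho^k\ln(8N)$. The length $|J_w|$ is at most $m(J_w)/4$, and $\rho^5<\frac12$. By Markov's inequality, $|J_w|\geq1/(2h)$ has probability at most $h\rho^k\ln(8N)\leq\frac18$.

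Suppose that $|J_w|<1/(2h)$. Put $D=\{p>\max J_w\}$ and $Y=\{p\in J_w\}$. By Lemma \ref{saddle}, every set between $D$ and $D\cup Y$ is a lower set, and $g(D)=g(D\cup Y)=0$. If $D\subseteq B\subseteq D\cup Y$, then $B'=D\cup(Y\setminus B)$ has $B\cap B'=D$ and $B\cup B'=D\cup Y$, so $g(B)\leq g(B)+g(B')\leq\delta$. A sample of $\mu^w$ fails to lie between $D$ and $D\cup Y$ with probability at most $N\varepsilon=\frac18$.

In all remaining cases $g\leq2v$. So \eqref{iterate} gives $v\leq k\delta/2+\delta+2v(\frac18+\frac18)$, that is, $v\leq(k+2)\delta$. Finally $\gamma(U)\leq2v\leq(10\Lambda+6)\delta\leq12\Lambda\delta$, because $\Lambda\geq4$.
\end{proof}

\begin{cor}\label{anydim}
With $\A$ and $\Lambda$ as above, let $U$ be a collection of any dimension with $\delta(U)<\infty$. There is a decomposable $W\subseteq U$ with $\dim U(B)/W(B)\leq12\,c_0\Lambda\,\delta(U)$ for every lower set $B$.
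\end{cor}

\begin{proof}
Let $T_a$ be a complement of $\sum_{b<a}U(b)$ in $U(a)$, so that $U(a)=\sum_{b\leq a}T_b$. Along a linear extension of $\A$, each $T_a$ meets the sum of the earlier ones in dimension at most $\delta(U)$. The kernel of $\bigoplus_aT_a\to V$ is therefore finite-dimensional. Write $T_a=T'_a\oplus T''_a$, with $T'_a$ finite-dimensional and $\bigoplus_aT'_a$ containing this kernel.

Put $U'(a)=\sum_{b\leq a}T'_b$ and $U''(a)=\sum_{b\leq a}T''_b$. Then $U=U'+U''$, the spaces $U'(\A)$ and $U''(\A)$ are in direct sum, $U''$ is decomposable, and $\delta(U')=\delta(U)$. Apply Proposition \ref{polar} and Theorem \ref{main} to $U'$, and add $U''$ to the result.
\end{proof}

\subsection{A lower bound}

\begin{ex}\label{dyadic}
Let $k\geq1$. For $1\leq i<2^k$, let $r(i)$ be the largest power of $2$ dividing $i$. Consider the real intervals $a_i=(i-r(i),i+r(i))$ and $b_i=\{i\}$. Order them by declaring $J<J'$ when $J$ lies entirely to the left of $J'$. This poset $\A_k$ has $2(2^k-1)$ elements and height $2^k-1$. For independent vectors $e_i$, let $U_k$ be the collection such that, for lower sets $B$,
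\[
U_k(B)=\operatorname{span}\{e_i:a_i\in B\text{ or }b_i\in B\}.
\]
We claim that $\delta(U_k)=1$ and $\gamma(U_k)\geq k/2$, so that $d(U_k)\geq k/4$.

The defect of a pair $B,C$ counts the indices $i$ for which one of $a_i,b_i$ is in $B\setminus C$ and the other in $C\setminus B$. Suppose that $i\neq j$ are two such indices, with $r(i)\geq r(j)$. Then $i\notin a_j$, so $b_i$ is comparable to both $a_j$ and $b_j$. This is impossible, as no element of $B\setminus C$ is comparable to an element of $C\setminus B$. Hence $\delta(U_k)\leq1$, and the pair $\{a_1\},\{b_1\}$ gives equality.

For each of the $2^k$ numbers $t=\frac12,\frac32,\dots,2^k-\frac12$, put $C_t=\{a_i,b_i:i<t\}$. Let $B_t$ be the symmetric difference of $C_t$ and $\{a_i:t\in a_i\}$. Both sets contain all the intervals to the left of $t$ and none to its right, so they are lower sets. The $C_t$ form a chain, and each element belongs to as many $B_t$ as $C_t$. Thus the $C_t$ are the sets $B_{(j)}$ of the list $(B_t)$. Moreover $\dim U_k(B_t)-\dim U_k(C_t)$ counts the $i$ with $i-r(i)<t<i$. Its average over $t$ is $2^{-k}\sum_ir(i)=k/2$.
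\end{ex}

\begin{rem}
Letting $i$ run over all positive integers gives a poset in which every element has finitely many predecessors, and a collection with $\delta=1$ and $d=\infty$. So $\gamma$ cannot be replaced by $\delta$ in Theorem \ref{main}.
\end{rem}

\begin{proof}[Proof of Theorem \ref{pairs}(b)]
The upper bound follows from Proposition \ref{height} and Corollary \ref{anydim}. Since $N\geq2h$, Example \ref{dyadic} gives $K(h,N)\geq\frac14\lfloor\log(h+1)\rfloor$. Example \ref{tower} gives $K(h,N)\geq\min\{h,\lfloor\frac12\log\log N\rfloor\}$. The larger of these two bounds is at least a constant multiple of $\min\{h,\log h+\log\log N\}$.
\end{proof}

\section{Interaction decomposition for random variables with structural zeros}\label{s-factor}

Let $I$ have $n\geq2$ elements, let the $E_i$ be arbitrary sets, and let $\Omega\subseteq\prod_{i\in I}E_i$ be the set of allowed configurations. For $a\subseteq I$, let $U_\Omega(a)$ be the space of real functions on $\Omega$ that depend only on the coordinates in $a$. This is a collection over the power set $\Pa(I)$. For a lower set $B$, the space $U_\Omega(B)$ is the hierarchical log-linear model on $\Omega$ with interactions in $B$.

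\begin{cor}
There is an absolute constant $c_2$ with the following property. If $\delta(U_\Omega)<\infty$, there are subspaces $S_a\subseteq U_\Omega(a)$, in direct sum, such that $\bigoplus_{a\in B}S_a$ has codimension at most $c_2\,\delta(U_\Omega)\log n$ in $U_\Omega(B)$ for every lower set $B$.

The order $\log n$ is optimal: for every $n\geq2$ there is a finite $\Omega$ with $\delta(U_\Omega)=1$ and $d(U_\Omega)\geq\frac1{12}\log n$.
\end{cor}

\begin{proof}
The first statement is Corollary \ref{anydim} with $h=n+1$ and $N=2^n$.

For the second, take the largest $k$ with $2(2^k-1)\leq n$. Then $\log n<k+2\leq3k$. Identify the underlying set of $\A_k$ with a subset of $I$, and let $\iota:\A_k\to\Pa(I)$ send each element to the lower set that it generates. This is an order-embedding with nonempty values. For $1\leq j<2^k$, let $\mathcal V_j$ be the family of subsets of $I$ that contain $\iota(a_j)$ or $\iota(b_j)$. Put $E_i=\{0,\dots,2^k-1\}$ and
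\[
\Omega=\{\,j\cdot1_c\ :\ 1\leq j<2^k,\ c\subseteq I,\ \text{and either }c\notin\mathcal V_j\text{ or }c=I\,\}.
\]

For nonempty $c\subseteq I$, let $\chi_{j,c}$ be the indicator function of the configurations of $\Omega$ that equal $j$ on $c$. No configuration takes two different nonzero values, so $U_\Omega(a)$ is spanned by $1$ and the $\chi_{j,c}$ with $c\subseteq a$. For every $c\in\mathcal V_j$, the function $\chi_{j,c}$ is the indicator $e_j$ of the single configuration $j\cdot1_I$. The functions $1$, $e_j$ and $\chi_{j,c}$ with $\emptyset\neq c\notin\mathcal V_j$ span $\R^\Omega$ and are $|\Omega|$ in number, so they form a basis. It follows that
\[
\dim U_\Omega(B)=\dim U_k(\iota^{-1}B)+y(B)
\]
for every lower set $B$, where $y_\emptyset=1$ and $y_c=|\{j:c\notin\mathcal V_j\}|$ for $c\neq\emptyset$.

The map $B\mapsto\iota^{-1}B$ sends $\Lo(\Pa(I))$ onto $\Lo(\A_k)$ and preserves unions and intersections. The additive term $y$ contributes to neither defect. Hence $\delta(U_\Omega)=1$ and $\gamma(U_\Omega)\geq k/2$. By Theorem \ref{main}, $d(U_\Omega)\geq k/4\geq\frac1{12}\log n$.
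\end{proof}

\end{document}
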